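# Satisfiability Bounds for ω-Regular Properties under Slowly Drifting Transition Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intervals of a bounded-parameter Markov decision process (BMDP) are usually read in one of two ways: the transition probabilities are fixed forever, or they are chosen anew at every step. We let them move by at most $\delta$ per step and ask what happens to the satisfaction probability of an ω-regular property as $\delta\to0$. The limit can differ from both classical bounds. For rational intervals and a deterministic Rabin automaton, we determine the limit of the upper bound for every BMDP, and of both bounds for every interval Markov chain. These limits are computable algebraic numbers and can be approximated in exponential time. Approximating them is EXPTIME-hard already for interval Markov chains, although the two classical upper bounds can be approximated in polynomial space and polynomial time, respectively. For the lower bound of a controlled BMDP, we prove continuity at $\delta=0$ when the transition graph is fixed, and leave the general case open.

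## I. Introduction

A *bounded-parameter Markov decision process* (BMDP) [1] is a Markov decision process (MDP) whose transition probabilities are only known to lie in given intervals. Without a controller, it is an *interval Markov chain* (IMC). Two interpretations are standard [2], [3]. In the *uncertain* one, the probabilities are unknown constants. In the *adversarial* one, they may change arbitrarily between steps. Many systems fit neither. Wear, temperature and load do change, but little within one control cycle.

For ω-regular properties, Dutreix and Coogan [4] computed satisfaction bounds for IMC. Weininger, Meggendorfer and Křetínský [5] extended this to BMDP by a reduction to stochastic games. The appendix of [5] observes that the two interpretations give different bounds once the property is specified by a separate automaton. In its example, the environment moves a probability between 0 and 1 every other step. This raises a question: *is a sufficiently slow environment as harmless as a constant one, and if not, what can it achieve?*

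We bound the change of every probability by $\delta$ per step, so that $\delta=0$ is the uncertain interpretation and $\delta=1$ the adversarial one. The bounds turn out to be discontinuous at $\delta=0$. For rational intervals and deterministic Rabin automata, we prove the following.

- The limit of the upper bound of a BMDP as $\delta\downarrow0$ is the value of an explicit reachability problem (Theorem 1). This also gives both limits for IMC (Corollary 1).
- These limits are computable algebraic numbers and can be approximated in exponential time (Theorem 2).
- For IMC and deterministic Büchi automata, it is EXPTIME-hard to tell whether the upper bound is 1 for all $\delta>0$ or 0 for all $\delta\le1/24$ (Theorem 3).
- If all consistent MDP have the same graph, the lower bound of a BMDP is continuous at $\delta=0$ (Theorem 4).

In comparison, the adversarial upper bound is computable in polynomial time [5]. The uncertain one can be approximated in polynomial space through the existential theory of the reals, as in [6], [7]. Slow drift is thus harder than the former, and harder than the latter unless PSPACE = EXPTIME.

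The main idea is that slowly changing probabilities act as a memory. We pair each state with the set of transitions that currently have positive probability, and define an analogue of end components on these pairs, called *clusters*. Inside a cluster, the environment can retry as often as it likes, so its speed is irrelevant. Outside the clusters, a run spends an expected time bounded independently of $\delta$, once very small probabilities are rounded to zero. There the probabilities are almost constant.

*Further related work.* The adversarial interpretation has recently been analysed for parity objectives and polytopic uncertainty by Asadi et al. [8]. Bahmani et al. [9] show that the automata suitable for it depend on whether intervals contain zero. For constant probabilities that are coupled across states, Suilen and Pérez [10] prove that exact robust control is undecidable. Bovy et al. [11] interpolate between the two interpretations by letting only some of the choices persist. Lecarpentier and Rachelson [12] study worst-case planning for rewards when the model changes at a bounded rate. To our knowledge, ω-regular bounds under a rate constraint have not been studied.

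The closest result in spirit is due to Puri [13]. He showed that arbitrarily small clock drift enlarges the reachable set of a timed automaton, and described the limit through cycles of the region graph. Our hardness proof resembles the reconfiguration of satisfying assignments [14]. The relative rounding in our algorithm follows [15], [16].

*Organization of the paper.* Section II fixes notation and Section III defines the problem. Section IV contains the results and their proofs. Section V works through two examples, and Section VI concludes.

## II. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, and "poly" denotes a polynomial in the input size.

### A. Markov decision processes

An *end component* of a finite MDP is a non-empty set of states, each with a non-empty set of its actions, that is closed and strongly connected under these actions. We use three known facts.

- **(F1)** Under every policy, the states visited infinitely often are almost surely the states of an end component [17, Sec. 10.6].
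- **(F2)** Maximal reachability probabilities are attained by positional policies and can be computed by linear programming [17, Sec. 10.6].
- **(F3)** Suppose that two Markov chains on the same $B$ states have transition probabilities within a factor $1+\gamma$ of each other. Then their reachability probabilities are within a factor $(1+\gamma)^{2B}$. Indeed, such a probability is a ratio of polynomials of degree at most $B$ with non-negative coefficients [18, Ch. 6, Lemma 3.3].

### B. Bounded-parameter Markov decision processes

**Definition 1.** A *labelled BMDP* has finite sets $S$ of states and $A$ of actions, an initial state, and a label and a non-empty set $\mathrm{Av}(s)\subseteq A$ for each state $s$. Each *transition* $e=(s,a,s')$ with $a\in\mathrm{Av}(s)$ carries a closed subinterval of $[0,1]$ with rational endpoints. It is an *IMC* if every state has one action.

The transitions sharing $s$ and $a$ form a *row*. A *parameter* $\theta$ picks a number $\theta(e)$ in each interval so that every row sums to 1. The parameters form a polytope $\Theta$, which we assume to be non-empty.

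A transition is *possible* if it is positive under some parameter. Let $d$ be the number of possible transitions. A *pattern* is a set of the form $\operatorname{supp}\theta=\{e:\theta(e)>0\}$. Let $N$ be a common denominator of the endpoints, and put
$$\eta_*=\frac1{2Nd},\qquad E_\eta(\theta)=\{e:\theta(e)\ge\eta\}.$$

**Lemma 1.** Let $\theta\in\Theta$.

(a) For every possible $e$, there are parameters arbitrarily close to $\theta$ with support $\operatorname{supp}\theta\cup\{e\}$. Hence every set of possible transitions that contains a pattern is a pattern.

(b) For $0<\eta\le\eta_*$, there is a parameter $\theta^\circ$ with support $E_\eta(\theta)$ such that $\|\theta^\circ-\theta\|\le d\eta$, and $\theta^\circ\ge\theta$ on this support.

*Proof.* (a) Suppose that $\theta(e)=0<\theta'(e)$. Some $f$ in the same row has $\theta(f)>\theta'(f)$. Shift a small amount of probability from $f$ to $e$.

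(b) If $\theta(e)<\eta$, the lower endpoint of $e$ is below $1/N$ and hence 0. In each row, the upper endpoints of the remaining transitions sum to at least $1-d\eta>1-1/N$, and hence to at least 1. These transitions can therefore absorb the removed probability, which is at most $d\eta$. ∎

We call the change in (a) *opening* $e$.

### C. Properties

The property is given by a deterministic automaton over the labels, with states $Q$ and a Rabin condition or the complement of one. We work on the usual product with states $V=S\times Q$, initial state $v_0$, and $n=|V|$. The automaton reads the label of a state when that state is left.

A run is accepted if its set of infinitely often visited states is *accepting*. Whether a subset of $V$ is accepting can be tested in polynomial time.

For $v=(s,q)$ and $a\in\mathrm{Av}(v)=\mathrm{Av}(s)$, each transition $e$ in the row of $(s,a)$ leads to one product state $w$. Its probability is $P_\theta(v,a,w)=\theta(e)$. Thus all copies of a transition share one probability. We write $\mathrm{Post}_E(v,a)$ for the successors along transitions in $E$, and $\mathrm{Post}(v,a)$ for those along possible transitions.

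## III. Problem Statement

A *policy* $\pi$ maps each finite path $v_0a_0\dots v_t$ to a distribution over $\mathrm{Av}(v_t)$. An *environment* $\nu$ maps the same path to a parameter $\theta_t$. The next state is drawn from $P_{\theta_t}(v_t,a_t,\cdot)$.

The environment is *$\delta$-slow* if $\|\theta_{t+1}-\theta_t\|\le\delta$ along every path. The choice of $\theta_0$ is free. With $\nu$ ranging over $\delta$-slow environments, the upper and lower bounds are
$$U_\delta=\sup_\pi\sup_\nu\ \mathbb P^{\pi,\nu}[\text{accept}],\qquad L_\delta=\sup_\pi\inf_\nu\ \mathbb P^{\pi,\nu}[\text{accept}].$$
Both are monotone in $\delta$. We want to compute
$$U_{0+}=\lim_{\delta\downarrow0}U_\delta\qquad\text{and}\qquad L_{0+}=\lim_{\delta\downarrow0}L_\delta .$$
A randomized policy is a mixture of deterministic ones, so deterministic policies suffice for $U_\delta$.

**Example A.** An IMC starts in a state $c$ that tosses a coin. It moves to $H$ with probability $p\in[0,1]$ and to $T$ otherwise. From $T$ it returns to $c$. From $H$ it moves to a waiting state $w$, which has a self-loop and a transition to $c$, both with interval $[0,1]$. The property requires the first three tosses to be $H,T,H$.

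For constant probabilities, $U_0=\max_p p^2(1-p)=4/27$. For $\delta>0$, the environment starts with $p=1$ and then holds the run in $w$ until $p$ has any value it likes. The last two tosses are two steps apart. Hence, for $0<\delta\le1/2$,
$$U_\delta=\max_p\,(1-p)(p+2\delta)=(1/2+\delta)^2 .$$
So $U_{0+}=1/4$ lies strictly between $U_0$ and $U_1=1$.

## IV. Solution Approach

We first define clusters and show that a slow environment can move freely inside them. We then show that every run spends almost all of its time in clusters. Together, these facts determine $U_{0+}$.

### A. Clusters

A *node* is a pair $(v,E)$ of a product state and a pattern. Let $C$ be a set of nodes. An action $a$ is *safe* at $(v,E)\in C$ if $(w,E)\in C$ for all $w\in\mathrm{Post}_E(v,a)$. The graph $G_C$ has vertex set $C$ and two kinds of arcs.

- A *step arc* leads from $(v,E)$ to $(w,E)$ if $w\in\mathrm{Post}(v,a)$ for some action $a$ that is safe at $(v,E)$. The transition to $w$ need not belong to $E$.
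- *Switch arcs* join $(v,E)$ and $(v,E')$ in both directions if $E'\subseteq E$ and $(v,E)$ lies on a cycle of step arcs.

The nodes with a given pattern $E$ form the *layer* $E$.

**Definition 2.** A non-empty set $C$ of nodes is a *cluster* if

- **(C1)** $(v,E)\in C$ implies $(v,E')\in C$ for all patterns $E'\subseteq E$,
- **(C2)** every node of $C$ has a safe action, and
- **(C3)** $G_C$ is strongly connected.

By (C1), safe actions and step arcs pass from a layer to all smaller layers. Enlarging $C$ preserves safe actions and arcs. Hence the union of two intersecting clusters is a cluster, and the maximal clusters are disjoint.

Let $V(C)$ be the set of states occurring in $C$. A maximal cluster is *winning* if it contains a cluster $C'$ such that $V(C')$ is accepting. A pair $(v,\theta)$ *lies in* $C$ if $(v,\operatorname{supp}\theta)\in C$.

For the upper bound, controller and environment cooperate. We let them keep a *nominal* parameter that changes by at most $\delta/3$ per step, and use an actual parameter within $\delta/3$ of it. Any such environment is $\delta$-slow.

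**Lemma 2.** Let $\delta>0$, and let $(v,\theta)$ and $(v',\theta')$ lie in a cluster $C$. From $v$ with nominal parameter $\theta$, the players can almost surely reach $v'$ with nominal parameter $\theta'$, taking at least one step and visiting only states of $V(C)$.

*Proof.* For a pattern $E$, let $\Theta_E$ be the convex set of parameters with support contained in $E$. Choose a finite $\Gamma\subseteq\Theta$ containing $\theta$, $\theta'$ and a $(\delta/9)$-net of every $\Theta_E$. By convexity, any two points of $\Gamma\cap\Theta_E$ are joined within this set by moves of length at most $\delta/3$.

Consider a step arc from $(x,E)$ to $(w,E)$ with safe action $a$, and a nominal parameter in $\Gamma\cap\Theta_E$. The players may make one move within $\Gamma\cap\Theta_E$, open the transition to $w$ for this step, and play $a$. They reach $w$ with positive probability. Every outcome belongs to $\mathrm{Post}_E(x,a)\cup\{w\}$, so by (C1) the new state and nominal parameter again lie in $C$.

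Now start from any $(x,\vartheta)\in V\times\Gamma$ that lies in $C$. By (C2), $G_C$ has a cycle of step arcs. Choose a path from $(x,\operatorname{supp}\vartheta)$ to $(v',\operatorname{supp}\theta')$ that goes around such a cycle. The players try to follow it, keeping the nominal parameter in $\Theta_E$ while in layer $E$.

A switch to a larger pattern requires nothing. Before a switch to a smaller pattern $E'$, they go around the associated cycle until the nominal parameter has been moved into $\Theta_{E'}$. Both ends of a switch arc lie on cycles of step arcs. So the final switch-free part of the path meets such a cycle, and there they move the nominal parameter to $\theta'$.

This attempt succeeds with positive probability. If the run deviates, the players start a new attempt. There are finitely many starting pairs, so almost surely some attempt succeeds. ∎

### B. Slow runs stay in clusters

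Put
$$M=n(2n+1),\quad K=2M+1,\quad D=n|A|(K+1)^d,\quad T(\eta)=D\,(K/\eta)^D .$$
Call a time $t$ *$\eta$-calm* if $(v_t,E_\eta(\theta_t))$ belongs to a maximal cluster and $a_t$ is safe there.

**Lemma 3.** Let $0<\eta\le\eta_*$ and $\delta\le\eta/K$. Fix a deterministic policy and a $\delta$-slow environment.

(a) The expected number of times that are not $\eta$-calm is at most $T(\eta)$.

(b) Almost surely there is a cluster $C$ such that $V(C)$ is the set of states visited infinitely often and $(v_t,E_\eta(\theta_t))\in C$ for all large $t$.

*Proof.* **Step 1: a finite abstraction.** A *level vector* $\tau$ maps the possible transitions to $\{0,\dots,K\}$. We write $\tau_{\ge j}=\{e:\tau(e)\ge j\}$ and require $\tau_{\ge K}$ to be a pattern. By Lemma 1(a), every $\tau_{\ge j}$ with $j\le K$ is then a pattern.

Consider the triples $(v,\tau,a)$ with $a\in\mathrm{Av}(v)$. There are at most $D$ of them. A triple $(w,\tau',a')$ is a *follower* of $(v,\tau,a)$ if $w\in\mathrm{Post}(v,a)$ and $\|\tau'-\tau\|\le1$. The states in $\mathrm{Post}_{\tau_{\ge1}}(v,a)$ are *forced*.

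Let $\kappa=\eta/K$, and define a finite MDP $\mathcal H$ on the triples. An action picks, for each forced state $w$, one follower with state $w$ and gives it probability $\kappa$. It gives the remaining probability to one arbitrary follower. Since $(d+1)\kappa\le1$, all positive probabilities of $\mathcal H$ are at least $\kappa$.

Along the real run, put $\tau_t(e)=\min\{K,\lfloor\theta_t(e)/\kappa\rfloor\}$. Then $(\tau_t)_{\ge K}=E_\eta(\theta_t)$, which is a pattern by Lemma 1(b). Levels change by at most 1 per step, and each forced state is entered with conditional probability at least $\kappa$. So the conditional law of the next triple is a mixture of actions of $\mathcal H$. Hence $(v_t,\tau_t,a_t)_t$ is distributed as a run of $\mathcal H$ under some policy.

**Step 2: from end components to clusters.** Let $R$ be the set of triples of an end component of $\mathcal H$. We construct a cluster $C$ with the following property.

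> (∗) $V(C)$ is the set of states occurring in $R$. For every $(v,\tau,a)\in R$, the node $(v,\tau_{\ge K})$ belongs to $C$ and $a$ is safe there.

For each $\tau$ occurring in $R$, let
$$Y_\tau(i)=\{v':(v',\tau',a')\in R,\ \|\tau'-\tau\|\le i\}.$$
These are non-empty subsets of $V$ that increase with $i$. So some $i_\tau\le(n-1)(2n+1)$ satisfies $Y_\tau(i_\tau)=Y_\tau(i_\tau+2n+1)$. Call this set $Y_\tau$, put $F_\tau=\tau_{\ge M+1}$, and let
$$C=\{(v,E):\ \tau\text{ occurs in }R,\ v\in Y_\tau,\ E\subseteq F_\tau\text{ a pattern}\}.$$
Clearly (C1) holds.

Call $(v',\tau',a')\in R$ a *$\tau$-witness* if $\|\tau'-\tau\|\le i_\tau$, and *$\tau$-close* if $\|\tau'-\tau\|\le i_\tau+2n$. Every state of $Y_\tau$ has a $\tau$-witness. On a path in $R$, every triple at most $2n$ steps before or after a $\tau$-witness is $\tau$-close. A $\tau$-close triple satisfies
$$v'\in Y_\tau,\qquad \tau'_{\ge K}\subseteq F_\tau\subseteq\tau'_{\ge1},\qquad \mathrm{Post}_{F_\tau}(v',a')\subseteq Y_\tau. \tag{1}$$
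The middle claim holds because $\|\tau'-\tau\|\le M$. For the last claim, each such successor is forced. It therefore occurs in a follower in $R$, whose level vector is within $i_\tau+2n+1$ of $\tau$.

Now (1) gives (C2) and (∗). It also shows that a path of $\tau$-close triples is a path of step arcs in every layer $E\subseteq F_\tau$.

**Step 3: strong connectivity.** Call $(v,F_\tau)$ with $v\in Y_\tau$ a *top node*. Take top nodes $(v,F_\tau)$ and $(v',F_{\tau'})$. Since $R$ is an end component, it has a path of length at least $n$ from a $\tau$-witness of $v$ to a $\tau'$-witness of $v'$. Cut this path into $p$ pieces, each of length between $n$ and $2n$. Let $\sigma_0=\tau$ and $\sigma_p=\tau'$, and let $\sigma_1,\dots,\sigma_{p-1}$ be the level vectors at the cuts.

All triples of the $k$-th piece are both $\sigma_{k-1}$-close and $\sigma_k$-close. So the piece is a path of step arcs in both layers $F_{\sigma_{k-1}}$ and $F_{\sigma_k}$. By (1), these two patterns contain a common pattern $E$. The piece has at least $n$ steps, so it repeats some state $z$. This gives switch arcs
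$$(z,F_{\sigma_{k-1}})\to(z,E)\to(z,F_{\sigma_k}).$$
We can thus enter the piece in layer $F_{\sigma_{k-1}}$ and leave it in layer $F_{\sigma_k}$. Concatenating the pieces connects the two top nodes.

Finally, let $v\in Y_\tau$ and $E\subseteq F_\tau$. Take a path in $R$ with $n$ steps before and $n$ steps after a $\tau$-witness of $v$. It is a path of step arcs in both layers $E$ and $F_\tau$, and each half repeats a state. Hence $(v,E)$ can be reached from a top node and can reach one. This proves (C3).

**Step 4: conclusion.** Claim (b) follows from (F1) and (∗).

By (∗), a time can fail to be $\eta$-calm only if its triple $x$ belongs to no end component of $\mathcal H$. The maximal probability of returning to $x$ is a reachability value, so by (F2) a positional policy attains it. In the resulting Markov chain, $x$ is transient. Some simple path therefore leads from $x$ to a triple that cannot reach $x$, and this path has probability at least $\kappa^D$. So under every policy, $x$ is visited at most $\kappa^{-D}$ times in expectation. Summing over $x$ gives (a). ∎

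### C. The limit of the upper bound

For a finite $\Gamma\subseteq\Theta$ we define a finite MDP $\mathcal L_\Gamma$. Its states are the pairs in $V\times\Gamma$, where pairs lying in the same maximal cluster are identified. Write $[v,\theta]$ for the class of $(v,\theta)$. Each $(v,\theta)\in V\times\Gamma$ and $a\in\mathrm{Av}(v)$ contribute the following actions to $[v,\theta]$.

- An *ordinary action* draws $w$ from $P_\theta(v,a,\cdot)$ and moves to $[w,\theta]$.
- Suppose that $(v,\theta)$ lies in a maximal cluster and $a$ is safe at $(v,\operatorname{supp}\theta)$. Then, for each $w\in\mathrm{Post}(v,a)$, a *jump* moves to $[w,\theta]$ with probability 1.

Thus the parameter changes only inside clusters, and a cluster may be left along a transition of probability zero.

For $\theta\in\Theta'\subseteq\Theta$, let $u_{\Theta'}(v,\theta)$ be the supremum, over finite $\Gamma$ with $\theta\in\Gamma\subseteq\Theta'$, of the maximal probability of reaching a winning cluster from $[v,\theta]$ in $\mathcal L_\Gamma$. Put
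$$\operatorname{val}(\Theta')=\sup_{\theta\in\Theta'}u_{\Theta'}(v_0,\theta).$$
Let $\Theta^\eta$ be the set of parameters whose positive entries are all at least $\eta$.

**Theorem 1.** $U_{0+}=\operatorname{val}(\Theta)$. More precisely:

(i) $U_\delta\ge\operatorname{val}(\Theta)$ for every $\delta>0$.

(ii) For $\varepsilon=2^{-b}$ with $b\ge1$, there is an explicit $\eta_0>0$ with $\log(1/\eta_0)\le2^{\mathrm{poly}}\cdot b$ such that $U_\delta\le\operatorname{val}(\Theta^{\eta_0})+2\varepsilon$ for all sufficiently small $\delta$.

*Proof.* (i) The players simulate an optimal positional policy of $\mathcal L_\Gamma$. In a cluster, they first use Lemma 2 to reach the pair $(v,\theta)$ that contributes the chosen action. An ordinary action is played with actual parameter $\theta$.

For a jump to $w$, they open the transition to $w$ and play the safe action. If they miss $w$, they are still in the cluster, so they return to $(v,\theta)$ and repeat. Almost surely they eventually reach $w$.

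In a winning cluster, they move into a cluster $C'$ with $V(C')$ accepting. By Lemma 2 for $C'$, they then visit the states of $V(C')$ in turn forever, and no other states. The run is almost surely accepted.

(ii) **Scales.** Put $\eta_{d+1}=\eta_*$ and, for $j=d,\dots,0$,
$$\eta_j=\frac{\varepsilon}{d(d+1)^2\,T(\eta_{j+1}/2)}. \tag{2}$$
Then $\eta_j\le\eta_{j+1}/2$, and
$$\log(1/\eta_j)=D\log(1/\eta_{j+1})+D\log(2K)+\log\big(d(d+1)^2D/\varepsilon\big).$$
Since $D^{d+1}\le2^{\mathrm{poly}}$, the bound on $\eta_0$ follows. Let $H=\lceil T(\eta_0)/\varepsilon\rceil$ and $\delta\le\eta_0/\max\{K,2H\}$. Fix a deterministic policy and a $\delta$-slow environment.

Write $u=u_{\Theta^{\eta_0}}$. Enlarging $\Gamma$ only adds states and actions to $\mathcal L_\Gamma$, so the Bellman inequalities pass to the supremum. For parameters in $\Theta^{\eta_0}$ we obtain:

- **(u1)** $\sum_wP_\theta(v,a,w)\,u(w,\theta)\le u(v,\theta)$.
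- **(u2)** $u$ is constant on the pairs lying in one maximal cluster, and equals 1 there if the cluster is winning.
- **(u3)** If $a$ is safe at $(v,\operatorname{supp}\theta)$ in a maximal cluster, then $u(w,\theta)\le u(v,\theta)$ for all $w\in\mathrm{Post}(v,a)$.

**Reference parameters.** Divide time into blocks $[kH,(k+1)H)$. The parameter $\theta_{kH}$ has at most $d$ positive entries. So for some $j\in\{0,\dots,d\}$, none of them lies in $[\eta_j,\eta_{j+1})$. Apply Lemma 1(b) with threshold $\eta_j$ to obtain $\theta^{(k)}\in\Theta^{\eta_0}$, and call $j$ its *scale*.

For $t$ in block $k$ or $k+1$, we have $\|\theta_t-\theta_{kH}\|\le2H\delta\le\eta_0$. Therefore
$$\|\theta_t-\theta^{(k)}\|\le(d+1)\eta_j,\qquad \operatorname{supp}\theta^{(k)}\subseteq E_{\eta_{j+1}/2}(\theta_t)\subseteq E_{\eta_0}(\theta_t). \tag{3}$$

In block 0, let $\rho_t=\theta^{(0)}$. In block $k\ge1$, let $\rho_t=\theta^{(k-1)}$ before the first $\eta_0$-calm time of the block, and $\rho_t=\theta^{(k)}$ from that time on. At that time, (3) and (C1) show that $(v_t,\theta^{(k-1)})$ and $(v_t,\theta^{(k)})$ lie in the same maximal cluster. By (u2), changing the reference does not change the value of $u$.

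Say that the run *fails* when a block ends without an $\eta_0$-calm time. By Lemma 3(a) and Markov's inequality, the probability of ever failing is at most $T(\eta_0)/H\le\varepsilon$.

**Accumulated error.** Let $Z_t=u(v_t,\rho_t)$ before failure and $Z_t=0$ afterwards. Before failure, $Z_{t+1}\le u(v_{t+1},\rho_t)$.

Let $\rho_t$ have scale $j$. If $t$ is $(\eta_{j+1}/2)$-calm, then (3) and (C1) show that $a_t$ is safe at $(v_t,\operatorname{supp}\rho_t)$. In this case $Z_{t+1}\le Z_t$ by (u3). Otherwise, (u1) and (3) give
$$\mathbb E[Z_{t+1}\mid v_0a_0\dots v_t]\le Z_t+d(d+1)\eta_j .$$
Summing over time and using Lemma 3(a) and (2), we get for every $t$
$$\mathbb E[Z_t]\le\operatorname{val}(\Theta^{\eta_0})+\sum_{j=0}^d d(d+1)\,\eta_j\,T(\eta_{j+1}/2)=\operatorname{val}(\Theta^{\eta_0})+\varepsilon .$$

By Lemma 3(b), on almost every accepted run the node $(v_t,E_{\eta_0}(\theta_t))$ eventually stays in a winning cluster. If the run never fails, then (3), (C1) and (u2) give $Z_t=1$ for all large $t$. Fatou's lemma now yields $\mathbb P[\text{accept}]\le\operatorname{val}(\Theta^{\eta_0})+2\varepsilon$. ∎

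### D. Computing the limit

Given $\varepsilon=2^{-b}$, we proceed as follows.

1. For each $W\subseteq V$, compute the maximal clusters among the nodes with state in $W$. Start from the set of all these nodes. Repeatedly delete nodes that violate (C1) or (C2) within their current set $X$, and split $X$ into the strongly connected components of $G_X$.
2. The case $W=V$ gives the maximal clusters. Let $m$ be their number. Mark one as winning if it contains a cluster from Step 1 whose state set is accepting.
3. Let $B=(m+1)(n+1)$ and $\gamma=\varepsilon/(2B)$, and take $\eta_0$ from (2). Cover $\{0\}\cup[\eta_0,1]$ by the cells $\{0\}$ and $[\eta_0(1+\gamma)^i,\eta_0(1+\gamma)^{i+1}]$. From each product of $d$ cells that meets $\Theta$, pick one parameter by linear programming. Call the resulting set $\Gamma_0$.
4. Return $\operatorname{val}(\Gamma_0)$, computed by linear programming in $\mathcal L_{\Gamma_0}$.

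**Theorem 2.** The procedure returns a number in $[U_{0+}-3\varepsilon,\,U_{0+}]$, in time exponential in a polynomial of the input size and $b$. Moreover, $U_{0+}$ is algebraic and can be computed exactly.

*Proof.* Safe actions and arcs are preserved when a set grows, so Step 1 never deletes a node of a cluster and never splits one. When it stops, every remaining set is a cluster. If a cluster $C'$ has an accepting state set, the run for $W=V(C')$ finds a cluster that contains $C'$ and has the same state set. Hence Step 2 is correct.

Consider a positional policy of some $\mathcal L_\Gamma$, started in $[v_0,\theta]$. It picks one action in each maximal cluster, and the parameter does not change elsewhere. So it uses at most $m+1$ parameters, and the reachable part of its Markov chain has at most $B$ states.

Suppose that $\Gamma\subseteq\Theta^{\eta_0}$. Replace each parameter by the point of $\Gamma_0$ chosen for its product of cells. This preserves supports, and therefore cluster membership and jumps. It changes transition probabilities by a factor of at most $1+\gamma$. The new chain describes a policy of $\mathcal L_{\Gamma_0}$ that remembers the state of the old chain. By (F3),
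$$\operatorname{val}(\Gamma_0)\ge(1+\gamma)^{-2B}\operatorname{val}(\Theta^{\eta_0})\ge\operatorname{val}(\Theta^{\eta_0})-\varepsilon .$$
Together with Theorem 1, this gives the error bound.

There are at most $n2^d$ nodes, and $O(\gamma^{-1}\log(1/\eta_0))$ cells per coordinate. So $|\Gamma_0|$ and all bit lengths are at most exponential in a polynomial of the input size and $b$. The same then holds for the running time.

For the last claim, fix the supports of $m+1$ parameters and the choices of a positional policy. There are finitely many ways to do so, and they can be enumerated. For each, the reachability probability is a rational function of the parameters on a semialgebraic set, both defined over $\mathbb Q$. The value $\operatorname{val}(\Theta)$ is the largest of their suprema. By quantifier elimination [19], it is a computable algebraic number. ∎

**Corollary 1.** For IMC, $L_{0+}$ is also a computable algebraic number and can be approximated in exponential time.

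*Proof.* Without a controller, $1-L_\delta$ is the upper bound for the complemented acceptance condition. ∎

**Remark.** The proofs only use that the successors of each pair $(v,a)$ correspond to the transitions of one row. We may therefore add the memory of a given deterministic finite-memory controller to $V$ and keep only the actions it prescribes. Corollary 1 then gives the worst-case performance of that controller as $\delta\downarrow0$.

### E. Exponential time is necessary

An automaton can force a coin to be nearly deterministic, by rejecting when two consecutive tosses differ. A slow environment cannot turn such a coin from 0 to 1 without passing through fair values. The coin therefore stores a bit.

**Theorem 3.** Given an IMC and a deterministic Büchi automaton, it is EXPTIME-hard to distinguish between the following cases:

- $U_\delta=1$ for all $\delta>0$;
- $U_\delta=0$ for all $\delta\le1/24$.

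*Proof.* **A game on bits.** Acceptance by alternating polynomial-space machines is EXPTIME-complete [20]. We may assume a binary tape and that all computations halt. Translate a machine and its input into a polynomial-size program over bits $x_1,\dots,x_k$, played by $\exists$ and $\forall$. It has four kinds of locations.

- At $\mathsf{test}(i)$, the value of $x_i$ selects one of two successors.
- At $\mathsf{set}(i)$, player $\exists$ gives $x_i$ any value. There is one successor.
- At $\mathsf{choice}$, player $\forall$ selects one of two successors.
- The location $\mathsf{reject}$ is absorbing.

Locations record the machine state and head position. A constant is written by a $\mathsf{set}$ followed by a $\mathsf{test}$ whose wrong branch rejects. Existential branching sets and tests a spare bit.

The program starts at a $\mathsf{choice}$ location $\ell_0$ with two equal successors. It writes the initial tape, simulates the machine, and returns to $\ell_0$ on acceptance. If the machine accepts, $\exists$ can force infinitely many visits to $\ell_0$. Otherwise, $\forall$ can force $\mathsf{reject}$ from $\ell_0$, whatever the bits are.

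**The IMC and the automaton.** The initial state is a hub that picks one of the $k+2$ coins $x_1,\dots,x_k,g,r$ uniformly. Coin $y$ moves to an outcome $(y,0)$ or $(y,1)$, which returns to the hub. Coin $r$ is fair. The outcomes of all other coins have interval $[0,1]$. States are labelled by their names.

The automaton stores a location and the previous outcome. Coin $x_i$ is *frozen* except at locations of kind $\mathsf{set}(i)$. The location changes only as follows.

- Two consecutive opposite outcomes of one frozen coin lead to $\mathsf{reject}$.
- A location $\mathsf{set}(i)$ is left on $(g,1)$.
- A location $\mathsf{choice}$ is left on $(r,j)$, to successor $j$.
- A location $\mathsf{test}(i)$ is left when $(x_i,j)$ is directly followed by $(r,0)$, to successor $j$.

The Büchi condition requires location $\ell_0$ infinitely often. Let $p_y$ denote the current probability of $(y,1)$.

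**The machine accepts.** The environment keeps each $p_{x_i}\in\{0,1\}$ equal to the corresponding bit, and keeps $p_g=0$. At $\mathsf{set}(i)$, it slowly moves $p_{x_i}$ to the value that $\exists$ would choose. It then opens $(g,1)$ until this outcome occurs, and closes it again. Frozen coins never disagree, all tests are correct, and every location is almost surely left. So $U_\delta=1$ for every $\delta>0$.

**The machine rejects.** Let $\delta\le1/24$ and $\beta=1/(6(k+2))$. At each hub visit, define bits by $\alpha_i=1$ if $p_{x_i}>1/2$ and $\alpha_i=0$ otherwise. Call the visit *blurred* if some frozen coin has $p_{x_i}\in[1/3,2/3]$.

After a blurred visit, this probability stays in $[1/6,5/6]$ for the next two tosses. So the run is rejected with conditional probability at least $\beta^2$. After an unblurred visit, the bits of all frozen coins are unchanged at the next hub visit, because $3\delta<1/6$.

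We show by induction on $h$ that there is $f_h>0$ with the following property. At any hub visit where $\forall$ can force $\mathsf{reject}$ within $h$ moves from the current location and bits, the conditional probability of non-acceptance is at least $f_h$. Take $f_0=1$. Blurred visits are covered by the bound $\beta^2$, so consider an unblurred one.

- At $\mathsf{choice}$, the next outcome makes the move of $\forall$ with probability at least $\beta$. This gives the bound $\beta f_{h-1}$.
- At $\mathsf{test}(i)$, the next outcome is $(x_i,\alpha_i)$ with probability at least $\beta$. Then the run is rejected, or the next visit is blurred, or $(r,0)$ completes a correct test with probability at least $\beta$. This gives $\beta\min\{\beta^2,\beta f_{h-1}\}$.
- At $\mathsf{set}(i)$, the run stays forever, is rejected, reaches a blurred visit, or moves on with at most $\alpha_i$ changed. This gives $\min\{\beta^2,f_{h-1}\}$.

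This completes the induction. Hence, at all hub visits with location $\ell_0$, the conditional probability of acceptance is uniformly bounded away from 1. By Lévy's zero–one law, it tends to 1 on almost every accepted run. Accepted runs have infinitely many such visits, so they have probability 0. ∎

Approximating $U_{0+}$ is therefore EXPTIME-complete. Complementing the Büchi condition gives the same for $L_{0+}$ of IMC.

### F. Lower bounds with a controller

In the lower bound of a BMDP, the controller plays against a parameter that it does not observe, and Theorem 1 does not apply. We settle the case of a fixed transition graph, which includes the *stable* models of [9].

**Theorem 4.** If all parameters have the same support, then $L_{0+}=L_0$.

*Proof.* Clearly $L_\delta\le L_0$. The end components of the product do not depend on $\theta$. Let $W$ be the union of those with an accepting state set. By compactness, the probabilities of possible transitions are bounded away from zero. So playing uniformly inside such an end component wins almost surely against every environment.

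Let $\varepsilon>0$, and choose $\pi$ whose acceptance probability exceeds $L_0-\varepsilon$ for every constant parameter. By (F1), the same holds for its probability of reaching $W$. The sets
$$\{\theta:\ \mathbb P^{\pi,\theta}[W\text{ is reached within }k\text{ steps}]>L_0-\varepsilon\}$$
form an increasing open cover of $\Theta$. Hence a single $k$ works for all $\theta$.

Under a $\delta$-slow environment, the law of the first $k$ steps is within total variation distance $dk^2\delta$ of the law under the constant parameter $\theta_0$. Follow $\pi$ until $W$ is reached, and then stay in an accepting end component. This gives $L_\delta\ge L_0-\varepsilon-dk^2\delta$. ∎

## V. Case Study

We first apply Theorem 1 to Example A. Take the copy of $w$ reached after the first toss, with all patterns in which its exit is closed. These nodes form a maximal cluster, since the self-loop provides the switch arcs. The limit MDP enters this cluster with $p=1$ and jumps out of it with $p=1/2$. This gives the value $1/4$ found above.

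In Example A, the environment can hold the run for as long as it needs. The next example shows why Definition 2 must also allow switches on cycles where it cannot.

**Example B.** The IMC starts in an idle state $i$ and has the following transitions.

| State | Successors and intervals |
|---|---|
| $i$ | $i$: $[0,1]$, $c$: $[0,1]$ |
| $c$ | $H$: $[0,1]$, $T$: $[0,1]$ |
| $T$ | $w$: $[1,1]$ |
| $w$ | $i$: $[\frac12,\frac12]$, $w$: $[\frac14,\frac12]$, $c$: $[0,\frac14]$ |
| $H$ | $H$: $[1,1]$ |

The property requires that $H$ is reached and that neither $i\,c\,H$ nor $w\,c\,T$ occurs. Let $p$ again be the probability of $H$. The first toss must give $T$, and the first toss entered from $w$ must give $H$. Hence $U_0\le\max_p p(1-p)=1/4$.

To win almost surely, the environment raises $p$ from 0 to 1 while the run is in $w$. This takes about $1/\delta$ steps, and at each of them the run falls back to $i$ with probability $1/2$. Falling back is harmless, however. The environment holds the run in $i$, lowers $p$ to 0, and tries again. Once $p=1$, it opens the transition from $w$ to $c$.

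An attempt succeeds with probability $2^{-\Theta(1/\delta)}$, and almost surely some attempt does. So $U_\delta=1$ for every $\delta>0$, although $w$ is transient in every consistent Markov chain with $p>0$. The limit can thus be decided by events that are exponentially unlikely in $1/\delta$.

| | $U_0$ | $U_{0+}$ | $U_1$ |
|---|---|---|---|
| Example A | $4/27$ | $1/4$ | $1$ |
| Example B | $\le1/4$ | $1$ | $1$ |

## VI. Conclusion

A guarantee proved for constant unknown probabilities need not survive drift, however slow. We determined the limiting upper bound for BMDP and both limiting bounds for IMC, and showed that approximating them is EXPTIME-complete. Two questions remain open. The first is whether $L_{0+}$ is computable for controlled BMDP in which transitions can vanish. The second is the exact complexity of the bounds for a fixed $0<\delta<1$.
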